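# Near-optimal algorithms for all symmetric problems under communication and memory constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A problem about a discrete distribution is *symmetric* if renaming the symbols does not change the answer. We determine, up to logarithmic factors, the worst-case price of solving such problems with short messages or little memory. If $n$ unconstrained samples suffice, then so do $\tilde O(n^2)$ users who each send one bit in a single round, whatever the support size. The best previous general bound was $O(n^3)$. With $b$-bit messages the price is $\tilde\Theta(n+n^2/2^{b/2})$, with or without sequential interaction, and we also find its dependence on the support size. For problems about two distributions interaction does matter: the one-bit price is $\tilde\Theta(n^2)$ with it and $\Theta(n^3)$ without it. With $S$ bits of memory the price is $\tilde\Theta(n+n^2/S)$ down to $S\approx n^{1/3}$, below which it is superpolynomial.

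## 1 INTRODUCTION

The *collision pattern* of samples $X_1,\dots,X_n$ records which of them are equal. Its simplest statistic is the fraction of equal pairs, whose mean is the collision probability $C(\mathbf p)=\sum_i p_i^2$. The whole pattern carries everything the samples say about entropy, support size, distance to uniformity, and any other quantity that ignores the names of the symbols.

The pattern is hard to observe when the samples belong to different users who can send only a few bits each. Busa-Fekete and Syed (2025) showed that collision probability itself survives this restriction. In their mechanism each user sends one hashed bit in a single round, and the number of users does not depend on the support size. For constant relative error and constant privacy parameters they need $O(1/C(\mathbf p))$ users. This is the square of the number of raw samples needed to see a collision.

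We show that this quadratic law holds for *every* symmetric problem. About $n^2$ one-bit messages are enough to draw the entire collision pattern of $n$ samples, and any symmetric estimator or test can then be run on the result. So on large domains no symmetric problem suffers more from short messages than collision probability does, up to logarithmic factors.

### 1.1 Our contributions

**Non-interactive simulation:** We give a one-round mechanism with $b$-bit messages that simulates the collision pattern of $n$ samples from any distribution on $k$ symbols. It uses $\tilde O(n\cdot R)$ users, where
$$R=R(n,k,b)=1+\frac{\min\{k,n\}}{2^b}+\sqrt{\frac{\min\{k,n^2\}}{2^b}}.$$
This is optimal up to logarithmic factors for all $n$, $k$ and $b$, even against sequentially interactive mechanisms designed for a single problem.

**Sequential simulation:** We give an interactive one-bit mechanism that extends the pattern one sample at a time, using $O(n^2\log n)$ users for the first $n$ samples. It supports sequential tests, and the samples may come from different distributions. Without interaction, two distributions already require $\Omega(n^3)$ users.

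**Streaming simulation:** With $S$ bits of memory, $\tilde O(n+n^2/S)$ samples suffice once $S$ exceeds roughly $n^{1/3}$. Both the rate and the threshold are optimal up to logarithmic factors.

One calculation underlies both mechanisms. A small set of probability $q$ contains two of the $n$ samples with probability about $(nq)^2$. Obtaining one bit about a sample from that set takes about $1/q$ users. If we examine a set only as often as it might hold a collision, its expected cost is $n^2q$, and these costs sum to $n^2$ over any partition. The main difficulty is to spend users in this way when all questions must be fixed in advance.

Unlike the mechanism of Busa-Fekete and Syed, ours are not differentially private. All proofs are in the supplementary material.

## 2 RELATED WORK

The closest general result is the simulate-and-infer method of Acharya et al. (2020), which generates one labeled sample from $O(1+k/2^b)$ messages. Better bounds are known for particular problems. Uniformity testing is settled by Acharya et al. (2020, 2022), and Bravo-Hermsdorff et al. (2022) estimate collision probability from hashed pairs. Issartel (2026) proves general lower bounds for additive functionals under local privacy. Without constraints, Acharya et al. (2017a) give a single estimator for many symmetric properties, and Adar (2026) estimates collision probability instance-optimally.

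Trade-offs between samples and memory have been studied for frequency moments (Crouch et al., 2016), uniformity testing (Diakonikolas et al., 2019a) and entropy (Acharya et al., 2019; see also arXiv:2612.32352). Chen et al. (2024) approximate the profile of a fixed stream in $\ell_1$. We instead match the *distribution* of the profile, which is what allows an arbitrary algorithm to be run on it.

We use several known ideas:

- isolating frequent symbols by hashing (Bassily and Smith, 2015);
- moment sketches with random signs (Alon et al., 1999) and roots of unity (Ganguly, 2004);
- measuring a random fraction of the data at each precision (Indyk and Woodruff, 2005; Andoni et al., 2011);
- doubling the bias of a coin (Nacu and Peres, 2005);
- describing the profile of rare symbols by their moments through Poisson approximation, which Valiant (2011) used for lower bounds.

## 3 PRELIMINARIES

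Let $\mathbf p$ be an unknown distribution on $[k]$, with $k\ge2$. The collision pattern of $n$ samples is the partition of $[n]$ into classes of equal samples. The *profile* lists, for each $j\ge1$, how many symbols appear exactly $j$ times. Given the profile, the pattern is a uniformly random partition with those block sizes. An algorithm **simulates $n$ samples with error $\delta$** if, for every $\mathbf p$, its output is within total variation distance $\delta$ of the collision pattern of $n$ independent samples.

A **symmetric problem** specifies a set of admissible distributions and the correct answers for each, both invariant under permutations of $[k]$. It is *$n$-solvable* if an unconstrained algorithm answers correctly with probability $9/10$ from $n$ samples. A constrained algorithm *solves* it if it answers correctly with probability $2/3$. For problems about several distributions, the same permutation acts on all of them, and $n$ samples are drawn from each.

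Giving the blocks of a collision pattern distinct random labels produces independent samples from a randomly relabeled copy of $\mathbf p$. Hence a simulation with error $1/5$ solves every $n$-solvable symmetric problem.

In a **$b$-bit mechanism**, each user holds one independent sample and sends the server one of $B=2^b$ messages. All parties share randomness. The mechanism is *non-interactive* if no message depends on another, and *sequential* if a message may depend on earlier ones.

A **streaming algorithm** reads independent samples once and keeps $S$ bits between samples. Its transitions may be randomized and depend on time. Its output is a randomized function of its final state.

The notation $\tilde O$ hides factors polynomial in $\log n$ and $1/\delta$. Lower bounds assume that $n$ exceeds an absolute constant.

## 4 NON-INTERACTIVE SIMULATION

Two reductions, given in Appendix A, let us assume that $k\le\lceil n^2/\delta\rceil$ and that the target is the profile of independent counts $\mathrm{Poi}(a_i)$, where $a_i=np_i$. For $T\subseteq[k]$, write $a(T)=\sum_{i\in T}a_i$ and $F_m(T)=\sum_{i\in T}a_i^m$. Let $\ell=\lceil c_0\log(2n/\delta)\rceil$ for a large absolute constant $c_0$. The mechanism has four building blocks.

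**Measurement.** To measure $c$ disjoint *cells* at *exposure* $t$, split them into groups of at most $B-1$. Assign $\mathrm{Poi}(tn)$ fresh users to each group. Each user reports which cell of the group contains their sample, or that none does. The counts are independent, and cell $T$ has count $\mathrm{Poi}(t\,a(T))$. The expected number of users is at most
$$tn\,(1+2c/B).\tag{1}$$

**Salted measurement.** Given a partition into classes, each user gets their own public random function $g:[k]\to\{0,1\}$, which splits every class into two cells. These cells are measured as above. Class $T$ yields $\mathrm{Poi}(t\,a(T))$ independent *reports* $(g,g(X))$, taken in random order, where $X$ is drawn from $\mathbf p$ conditioned on $T$. A report *disagrees* with $i\in T$ if $g(X)\ne g(i)$. This has probability
$$\tfrac12\bigl(1-a_i/a(T)\bigr).\tag{2}$$

**Test.** Split a class $T$ into two cells by random signs, measure them at exposure $t$, and let $Y$ be the difference of the counts divided by $t$. Repeat $\ell$ times independently. The test *fires* if $tY^2\ge80$ in at least $\ell/20$ repetitions.

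**Sketch.** For an order $m\ge2$, give each symbol of $T$ an independent uniform part $j\in[d]$ and an independent uniform $m$-th root of unity $\zeta$. Measure the resulting cells $(j,\zeta)$ at exposure $t$, $m$ separate times, obtaining counts $Z^{(r)}_{j,\zeta}$. The sketch is
$$G_{m,t}(T)=\operatorname{Re}\sum_{j=1}^d\prod_{r=1}^m\Bigl(\frac1t\sum_\zeta\zeta\,Z^{(r)}_{j,\zeta}\Bigr).$$

Mechanism 1 generates the count of each frequent symbol individually. For the remaining symbols it estimates the moments $F_m$, with errors smaller than the natural fluctuations of the profile. A class $T$ needs exposure about $1/F_2(T)$, but it holds a collision only with probability about $F_2(T)$. We therefore give each class a random budget in advance, and use the tests afterwards to decide whether that budget was enough.

---
**Mechanism 1** (Non-interactive simulation)

**Parameters:** $\varepsilon=\delta^2/(800\ell)$, $\eta=\varepsilon/(2\ell)$, $w=\lceil16n/\eta\rceil$ and $s=2k/w+\ell$. The *levels* are $t_0,2t_0,4t_0,\dots,t_*$, where $t_0=\varepsilon^{-2}$ and $t_*$ is the first of these that is at least $\sqrt{k/B}$. Sketches at level $t$ have $d_t$ parts, where $d_t=1$ for $t<t_*$ and $d_{t_*}=\lceil s/(\varepsilon^2t_*)\rceil$.

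*Collection, in one round.*

1. Draw independent partitions $\mathcal P_0,\dots,\mathcal P_\ell$, each assigning every symbol independently and uniformly to one of $w$ classes.
2. Measure each of $\mathcal P_1,\dots,\mathcal P_\ell$ three times: salted at exposure $2\ell/\eta$, salted at exposure $16\ell^2/\eta$, and unsalted at exposure $1$.
3. Measure $\mathcal P_0$ at exposure $t_0$. Give each class $T\in\mathcal P_0$ an independent uniform $U_T\in[0,1]$. At each level $t$, jointly for all classes with $U_T\le t_0/t$, collect the test and the sketches of orders $2,\dots,\ell$.

*Decoding.*

4. Symbol $i$ *dominates* its class in $\mathcal P_r$, $r\ge1$, if the first salted measurement gave that class at least $\ell$ reports, and at most $\ell/8$ of the first $\ell$ disagree with $i$. Let $H$ be the set of symbols that dominate some class. For $i\in H$, let $T_i$ be the first such class.
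5. For $i\in H$, start with as many points as the unsalted count of $T_i$. For each point, take $\ell$ unused reports from the second salted measurement of $T_i$. If a fraction $f$ of them disagree with $i$, keep the point with probability $\max\{0,1-2f\}$. Let $N_i$ be the number of points kept. Abort if the reports run out.
6. Call a class of $\mathcal P_0$ *clean* if it avoids $H$, and let $\pi$ be the fraction of clean classes. Abort if $\pi<1/2$. Let $\tau_T$ be the first level at which the test of $T$ fires, or $t_*$ if there is none. Let $\hat F_1$ be the total count of the clean classes in the first measurement of step 3, divided by $\pi t_0$. For $2\le m\le\ell$, let
$$\hat F_m=\frac1\pi\sum_{T\text{ clean}}\mathbf 1\{U_T\le t_0/\tau_T\}\,\frac{\tau_T}{t_0}\,G_{m,\tau_T}(T).$$
7. For $1\le j\le\ell$, let $\hat\lambda_j=\max\bigl\{0,\sum_{m=j}^\ell\frac{(-1)^{m-j}}{j!\,(m-j)!}\hat F_m\bigr\}$. Output the profile of $(N_i)_{i\in H}$, together with an independent $\mathrm{Poi}(\hat\lambda_j)$ number of further symbols of each multiplicity $j$.
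---

The server can evaluate step 6 because the indicator is nonzero exactly when $T$ was measured at every level up to $\tau_T$.

**Theorem 1.** *For all $n,k,b$ and $\delta\in(0,1)$, a non-interactive $b$-bit mechanism simulates $n$ samples with error $\delta$ using $\tilde O(n\cdot R(n,k,b))$ users.*

**Corollary 1.** *Every $n$-solvable symmetric problem about one distribution is solved by a non-interactive $b$-bit mechanism with $\tilde O(n+n^2/2^{b/2})$ users, whatever the support size.*

### 4.1 Lower bound

All three terms of $R$ are needed, even with interaction.

**Theorem 2.** *For all $k$ and $b$, there is an $n$-solvable symmetric problem on $[k]$ for which every sequential $b$-bit mechanism needs*
$$\Omega\left(n\Bigl(1+\frac{\min\{k,n\}}{2^b\log^2n}+\sqrt{\frac{\min\{k,n^2\}}{2^b}}\Bigr)\right)$$
*users.*

The last term comes from testing collision probability and follows from Acharya et al. (2022). Higher-order collision probabilities, which determine the Rényi entropies of integer order, are also extremal for one-bit messages.

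**Corollary 2.** *Fix an integer $m\ge2$. Estimating $\sum_ip_i^m$ within a factor $1\pm\frac12$ takes $\tilde\Theta(k^{2-2/m})$ one-bit users, with or without sequential interaction.*

### 4.2 Two distributions

Theorem 1 does not extend to pairs of distributions. The obstacle is deciding whether the cross-collision probability $\sum_ip_iq_i$ is zero.

**Theorem 3.** *Let $k\ge n$. Every $n$-solvable symmetric problem about two distributions on $[k]$ is solved by a non-interactive $b$-bit mechanism with $O(n+n\min\{k,n^2\}/2^b)$ users. For some such problem, every non-interactive $b$-bit mechanism needs this many users, up to a constant factor.*

### 4.3 Comparison to previous work

Hashing to $O(n^2)$ symbols and applying Acharya et al. (2020) costs $O(n+n\min\{k,n^2\}/2^b)$ users. By Theorems 2 and 3, this is nearly optimal when $k\le n$, and it is the best non-interactive bound for two distributions. For one distribution on a large domain, Theorem 1 lowers the one-bit cost from $n^3$ to $\tilde O(n^2)$. It does so with the communication pattern of Busa-Fekete and Syed (2025): one round, shared hash functions and one bit per user.

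## 5 SEQUENTIAL SIMULATION

With interaction the server can examine a set exactly when it needs to. Mechanism 2 represents each simulated sample by a prefix of its hash value. It lengthens the prefix only when another sample shares it, as in tree algorithms for contention resolution (Capetanakis, 1979).

Let $\mathbf p^{(1)},\mathbf p^{(2)},\dots$ be a fixed sequence of distributions, possibly all equal, and suppose that users are available from each.

---
**Mechanism 2** (Sequential simulation)

1. Let $h$ map each symbol to an independent uniform infinite bit string. Each simulated sample starts with the empty string.
2. At step $i=1,2,\dots$, compare the string of sample $i$ with that of each $j<i$, bit by bit, stopping at the first difference. Declare a collision if the first $L_i=\lceil\log_2(2i^3/\delta)\rceil$ bits agree.
3. When the string $\sigma$ of a sample $j$ needs another bit, choose a uniform bit $c$ and ask a fresh user from $\mathbf p^{(j)}$ whether $h(X)$ begins with $\sigma c$. Repeat with a new $c$ until someone says yes, and append that $c$.
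---

**Theorem 4.** *Mechanism 2 can be coupled with independent samples $X_j\sim\mathbf p^{(j)}$ so that, with probability at least $1-\delta$, the declared collisions are exactly the pairs with $X_i=X_j$, at all steps simultaneously. The first $n$ steps use at most $2n(n-1)L_n$ users in expectation.*

Thus any sequential test that depends only on collisions can be run on one-bit messages, with its error probabilities increased by at most $\delta$. The stopping time need not be known in advance. By Theorem 2, the cost is optimal on large domains up to one logarithm. By Theorem 3, removing the interaction costs a factor of nearly $n$ when there are two distributions.

## 6 STREAMING SIMULATION

A streaming algorithm can sweep through the domain in order, as in multi-pass sorting (Munro and Paterson, 1980), using fresh samples for each pass. The harder task is to store the result, since a profile may contain $\Theta(\sqrt n)$ different multiplicities. Algorithm 3 conditions each count to lie on a sparse grid. A final random thinning erases the grid up to a negligible error. We use the reductions and notation of Section 4.

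---
**Algorithm 3** (Streaming simulation)

1. Set a pointer to $0$, and let $r=\lfloor c_1S/\ell\rfloor$ for a small constant $c_1$.
2. Read $\mathrm{Poi}(5n)$ fresh samples. Keep the $r$ smallest distinct symbols above the pointer, with their counts.
3. For each kept count $Z$, draw $Z'\sim\mathrm{Bin}(Z,1/5)$. Let $\Delta$ be the largest power of two that is at most $\max\{1,\sqrt{Z'/\ell}\}$. Draw $V\sim\mathrm{Bin}(Z-Z',1/2)$ conditioned on being a multiple of $\Delta$. Record $V$ in a table that stores how often each value has occurred.
4. If $r$ symbols were kept, move the pointer to the largest of them and return to step 2.
5. Replace each recorded $V$ by an independent $\mathrm{Bin}(V,1/2)$, and output the profile of these counts.
---

**Theorem 5.** *There is a threshold $S_0=\tilde O(n^{1/3})+O(\log k)$ such that, for every $S\ge S_0$, a streaming algorithm with $S$ bits simulates $n$ samples with error $\delta$ using $\tilde O(n+n^2/S)$ samples.*

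### 6.1 Lower bound

**Theorem 6.** *Let $k\ge n^2$.*

*(a) For every $S$, some $n$-solvable symmetric problem needs $\Omega(n+n^2/S)$ samples with $S$ bits of memory.*

*(b) There are a constant $c>0$ and an $n$-solvable symmetric problem that needs at least $2^{c(n/\log n)^{1/3}}$ samples whenever $S\le c(n/\log n)^{1/3}$.*

Part (a) is again collision probability testing, and follows from Diakonikolas et al. (2019a). The problem in part (b) comes from a counting argument and is not explicit.

### 6.2 Comparison to previous work

The trade-offs cited in Section 2 concern individual properties. Hao and Orlitsky (2020) compress profiles losslessly, which can take about $\sqrt n$ bits. Theorem 5 stores less because it only has to reproduce the distribution of the profile. The exponent $1/3$ also appears in the competitive analysis of profile maximum likelihood by Han and Shiragur (2021).

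## 7 CONCLUSIONS AND FUTURE WORK

On large domains, the worst-case price of short messages for symmetric problems is the price of testing collision probability. The same holds for limited memory down to about $n^{1/3}$ bits. We have not optimized the logarithmic factors, and we do not know whether $O(n^2)$ one-bit users suffice. Also open are the sequential price for several distributions with long messages, and an explicit problem witnessing Theorem 6(b).

# Supplementary material

## A Conventions and reductions

It suffices to simulate with error $O(\delta)$ and then rescale $\delta$.

**Poissonization.** Let $n'=2n+8\log(1/\delta)$. A $\mathrm{Poi}(n')$ variable is at least $n$ with probability at least $1-\delta$. From the profile of $\mathrm{Poi}(n')$ samples we can draw their pattern and restrict it to the first $n$ samples. Renaming $n'$ as $n$, the target becomes the profile of independent counts $\mathrm{Poi}(a_i)$ with $\sum_ia_i=n$.

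**Hashing.** If $k>\lceil n^2/\delta\rceil$, apply a pairwise independent hash into $\lceil n^2/\delta\rceil$ symbols. The expected number of sample pairs is $n^2/2$, so the pattern changes with probability at most $\delta/2$. For streaming, we round the range down to a power of two, so that the hash takes $O(\log k)$ bits to store. This at most doubles the error.

**Negligible events.** A quantity is *negligible* if it is at most $(n\ell/\delta)^{O(1)}e^{-\Omega(\ell)}$, with absolute implied constants. We write *w.h.p.* when the failure probability is negligible. All our union bounds range over $(n\ell/\delta)^{O(1)}$ events, so for large $c_0$ the negligible terms total at most $\delta$.

Besides the usual Chernoff bounds, we use the following consequence of Markov's inequality applied to $e^{\pm Z}$. If $Z$ has mean $\mu$ and is Poisson or a sum of independent $[0,1]$-valued variables, then
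$$\Pr[Z\ge2\mu+\ell]\le e^{-\ell},\qquad\Pr[Z\le\mu/2-\ell]\le e^{-\ell}.\tag{3}$$

## B Proof of Theorem 1 and Corollary 1

If $k\le n$, measure the $k$ singletons at exposure $1$. This gives the target exactly, and by (1) it uses at most $n(1+2k/B)$ users in expectation. If $k>n$, use Mechanism 1. In both cases the number of users does not depend on the data. Aborting when it exceeds $1/\delta$ times its mean adds at most $\delta$ to the error, so it suffices to bound the mean.

### B.1 Number of users

We have $w=\tilde O(n)$, and $\ell$, $1/\eta$ and $t_0$ are $\tilde O(1)$. By (1), step 2 and the first measurement of step 3 cost $\tilde O(n+n^2/B)$.

There are $O(\ell)$ levels, and each involves $O(\ell^2)$ measurements. A measurement at level $t$ has at most $\ell d_t$ cells per selected class, and $wt_0/t$ classes are selected on average. So level $t$ costs
$$O(\ell^2)\cdot tn\Bigl(1+\frac{2\ell d_t\,wt_0}{tB}\Bigr)=\tilde O\Bigl(tn+\frac{nwd_t}{B}\Bigr).$$
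Here $t\le t_*=\tilde O(1+\sqrt{k/B})$. Also
$$wd_t\le w+\frac{2k+\ell w}{\varepsilon^2t_*}=\tilde O(n+\sqrt{kB}).$$
The total is $\tilde O(n+n^2/B+n\sqrt{k/B})$. This is $\tilde O(nR)$ because $n<k\le\lceil n^2/\delta\rceil$.

### B.2 Frequent symbols

**Lemma 1.** *W.h.p., $H$ contains every $i$ with $a_i\ge\eta$, and every $i\in H$ satisfies $a(T_i)\ge\eta/4$ and $a_i>a(T_i)/2$.*

*Proof.* A class with $a(T)<\eta/4$ expects fewer than $\ell/2$ reports in the first salted measurement, so w.h.p. it gets fewer than $\ell$. If $a_i\le a(T)/2$, the disagreement probability (2) is at least $1/4$, so w.h.p. $i$ does not dominate $T$.

Now let $a_i\ge\eta$. In each partition, the other symbols in the class of $i$ have expected total rate at most $n/w\le\eta/16$. So this total is at most $\eta/8$ with probability at least $1/2$, and w.h.p. that happens in one of the $\ell$ partitions. The class in that partition expects at least $2\ell$ reports, each disagreeing with $i$ with probability at most $1/18$. So w.h.p. $i$ dominates it. ∎

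From now on we condition on $\mathcal P_1,\dots,\mathcal P_\ell$ and the first salted measurements, and assume the conclusion of Lemma 1. Then $|H|\le8n/\eta\le w/2$, so $\pi\ge1/2$. Every symbol in $L=[k]\setminus H$ has $a_i<\eta$.

**Lemma 2.** *The counts $(N_i)_{i\in H}$ are within negligible total variation distance of independent $\mathrm{Poi}(a_i)$ variables.*

*Proof.* Only one symbol can carry more than half the rate of a class. So different symbols of $H$ use different classes or different partitions, and their data in step 5 are independent.

Let $y=a(T_i)\ge\eta/4$. By (3), w.h.p. there are at most $2y+\ell$ points, and at least $8\ell^2y/\eta-\ell\ge\ell(2y+\ell)$ reports. We may therefore analyze the procedure with an infinite supply of reports.

By (2), $\mathrm E[1-2f]=a_i/y$ and $\mathrm E f<1/4$. Hoeffding's inequality gives $\Pr[f>1/2]\le e^{-\ell/8}$. So points are kept independently, each with probability within $e^{-\ell/8}$ of $a_i/y$. Thinning $\mathrm{Poi}(y)$ points with probability exactly $a_i/y$ gives $\mathrm{Poi}(a_i)$. The expected total number of points is $\sum_{i\in H}a(T_i)\le2n$, so the two thinnings can be coupled to agree except with probability $2ne^{-\ell/8}$. ∎

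### B.3 Moments of the rare symbols

Counts in different cells are independent. We may therefore imagine that every class of $\mathcal P_0$ has a test and sketches at every level, independent of the $U_T$, and that the server sees only those with $U_T\le t_0/t$. This defines $\tau_T$ for every class.

Let $\mathcal E$ be the event that every clean class $T$ satisfies
$$a(T)\le\varepsilon,\qquad|T|\le s,\qquad\tau_TF_2(T)\le600,\qquad\tau_TF_2(T)\ge1\ \text{ if }\tau_T<t_*.\tag{4}$$
This event depends only on $\mathcal P_0$ and the tests.

**Lemma 3.** *The event $\mathcal E$ holds w.h.p.*

*Proof.* For each class, $a(T\cap L)/\eta$ is a sum of independent $[0,1]$-valued variables with mean at most $1/16$. By (3), w.h.p. $a(T\cap L)\le2\ell\eta=\varepsilon$. The bound on $|T|$ also follows from (3).

Fix a class with $a(T)\le\varepsilon$, and write $C=F_2(T)$. In the test at level $t$ we have $Y=Q+\xi$. Here $Q=\sum_{i\in T}\pm a_i$, and given the signs, $\xi$ has mean zero and variance $a(T)/t\le1/t$.

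If $tC\le1$, then $\mathrm E[tY^2]\le2$, so $\Pr[tY^2\ge80]\le1/40$. Thus w.h.p. the test does not fire.

Suppose $tC\ge300$. Since $\mathrm EQ^4\le3C^2$, the Paley–Zygmund inequality gives $\Pr[Q^2\ge C/2]\ge1/12$. Given the signs, $\sqrt t\,|\xi|\le3$ with probability at least $8/9$. When both occur, $\sqrt t\,|Y|\ge\sqrt{150}-3>9$. So $\Pr[tY^2\ge80]\ge2/27>1/20$, and w.h.p. the test fires.

If $\tau_T<t_*$, the test fired at level $\tau_T$, so $\tau_TC\ge1$. If $\tau_T>t_0$, it did not fire at level $\tau_T/2$, so $\tau_TC\le600$. If $\tau_T=t_0$, then $\tau_TC\le t_0\,a(T)^2\le1$. ∎

**Lemma 4.** *Fix a set $T$, and let $I_1,\dots,I_d$ be the random parts of its sketch. Then $\mathrm E\,G_{m,t}(T)=F_m(T)$, and*
$$\mathrm E\,G_{m,t}(T)^2\le\bigl(8mF_2(T)\bigr)^m+(2/t)^m\,\mathrm E\sum_ja(I_j)^m,\tag{5}$$
$$\mathrm E\sum_ja(I_j)^m\le(m+|T|/d)^{m-1}F_m(T).\tag{6}$$

*Proof.* Condition on the parts. Let $Q_j=\sum_{i\in I_j}\zeta_ia_i$, and let $\Pi_j$ be the $j$-th product in the sketch. Given the roots, the $m$ factors of $\Pi_j$ are independent. Each has mean $Q_j$ and absolute second moment $|Q_j|^2+a(I_j)/t$.

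A monomial of $Q_j^m$ has nonzero mean only if every exponent is divisible by $m$. Hence $\mathrm E\,\Pi_j=F_m(I_j)$, and the sketch is unbiased.

By Hoeffding's inequality, the real and imaginary parts of $Q_j$ each have $2m$-th moment at most $2\,m!\,(2F_2(I_j))^m$. Since $2\,m!\le m^m$, this gives $\mathrm E|Q_j|^{2m}\le(4mF_2(I_j))^m$. The $\Pi_j$ are independent, so
$$\mathrm E\Bigl|\sum_j\Pi_j\Bigr|^2\le F_m(T)^2+2^{m-1}\sum_j\Bigl[\bigl(4mF_2(I_j)\bigr)^m+\bigl(a(I_j)/t\bigr)^m\Bigr].$$
Both $F_m(T)^2$ and $\sum_jF_2(I_j)^m$ are at most $F_2(T)^m$. Averaging over the parts proves (5).

For (6), Hölder's inequality gives $a(I_j)^m\le|I_j|^{m-1}F_m(I_j)$. The part containing a given symbol has size $1+J$, where $J$ is binomial with mean $\mu\le|T|/d$. For nonnegative increasing $\phi$ we have $\mathrm E[J\phi(J)]\le\mu\,\mathrm E\,\phi(J+1)$. Applying this repeatedly gives
$$\mathrm E(1+J)^{m-1}\le\prod_{r=1}^{m-1}(r+\mu)\le(m+\mu)^{m-1},$$
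which proves (6). ∎

The next proposition shows that each moment is estimated within a small multiple of its own square root.

**Proposition 1.** *For $1\le m\le\ell$,*
$$\mathrm E\bigl[\mathbf 1_{\mathcal E}\,|\hat F_m-F_m(L)|\bigr]\le3(\delta/2)^m\sqrt{F_m(L)}.$$

*Proof.* Condition on $\mathcal P_0$ and the tests, and assume $\mathcal E$. First let $m\ge2$. The summands in step 6 are independent. The summand of class $T$ has mean $F_m(T)$ and second moment $\varepsilon^2\tau\,\mathrm E\,G_{m,\tau}(T)^2$, where $\tau=\tau_T$. With $C=F_2(T)$, Hölder's inequality and (4) give
$$\varepsilon^2C^{m-1}\le\varepsilon^2a(T)^{m-2}F_m(T)\le\varepsilon^mF_m(T).\tag{7}$$
We bound the contributions of the two terms of (5) to this second moment.

- Since $\tau C\le600$, the first term contributes at most $600(8m\varepsilon)^mF_m(T)$, by (7).
- If $\tau<t_*$, then $d_\tau=1$ and $1/\tau\le C$. The second term contributes $2^m\varepsilon^2\tau^{1-m}a(T)^m\le(2\varepsilon)^mF_m(T)$, by (7).
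- If $\tau=t_*$, then $(m+|T|/d_\tau)/\tau\le(m+1)\varepsilon^2$. By (6), the second term contributes at most $2^m\varepsilon^2((m+1)\varepsilon^2)^{m-1}F_m(T)\le(4m\varepsilon)^mF_m(T)$.

Each summand therefore has variance at most
$$601(8m\varepsilon)^mF_m(T)\le(200m\varepsilon)^mF_m(T)\le(\delta/2)^{2m}F_m(T).$$
For $m=1$, the count of $T$ divided by $t_0$ has mean $F_1(T)$ and variance $\varepsilon^2F_1(T)$, so the last bound holds as well.

Thus $\hat F_m$ has conditional mean $F'_m=\pi^{-1}\sum_{T\text{ clean}}F_m(T)$. Since $\pi\ge1/2$, its conditional standard deviation is at most $2(\delta/2)^m\sqrt{F_m(L)}$.

It remains to compare $F'_m$ with $F_m(L)$, now without conditioning on $\mathcal E$. Given the classes of the symbols in $H$, each symbol of $L$ lands in a clean class independently with probability $\pi$. So
$$\mathrm E\bigl(F'_m-F_m(L)\bigr)^2\le F_{2m}(L)\le\eta^mF_m(L)\le(\delta/2)^{2m}F_m(L).$$
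The triangle inequality completes the proof. ∎

### B.4 From moments to the profile

We use the following bound of Roos (1999). Suppose independent items $i$ each fall into at most one of finitely many categories, with probability $q_{ij}$ for category $j$, and let $\lambda_j=\sum_iq_{ij}>0$. Then the vector of category counts is within total variation distance $8.8\sum_{i,j}q_{ij}^2/\lambda_j$ of independent $\mathrm{Poi}(\lambda_j)$ variables.

If $a(L)=0$, every $\hat F_m$ is zero and the rare symbols are simulated exactly. Otherwise take $q_{ij}=e^{-a_i}a_i^j/j!$ for $i\in L$ and $1\le j\le\ell$. Then
$$\sum_{i,j}q_{ij}^2/\lambda_j\le\sum_j\max_iq_{ij}\le e^\eta-1.$$
Some symbol of $L$ has count above $\ell$ with probability at most $F_{\ell+1}(L)\le n\eta^\ell$, which is negligible. So the true profile of $L$ is within $O(\delta)$ of independent $\mathrm{Poi}(\lambda_j)$ variables.

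Write $F_m=F_m(L)$. Taylor's theorem for $e^{-a}$ gives
$$|\hat\lambda_j-\lambda_j|\le\frac1{j!}\Bigl(\sum_{m=j}^\ell|\hat F_m-F_m|+F_{\ell+1}\Bigr).$$
Also $\lambda_j\ge F_j/(2\,j!)$, and $F_j\ge F_m$ for $m\ge j$. The Hellinger affinity of two Poisson laws is $\exp\bigl(-(\sqrt{\hat\lambda}-\sqrt\lambda)^2/2\bigr)$, so their total variation distance is at most $|\sqrt{\hat\lambda}-\sqrt\lambda|\le|\hat\lambda-\lambda|/\sqrt\lambda$. By Proposition 1, replacing every $\lambda_j$ by $\hat\lambda_j$ changes the law by at most
$$\Pr[\mathcal E^c]+\sqrt2\sum_{j=1}^\ell\Bigl(\sum_{m=j}^\ell3(\delta/2)^m+\sqrt{F_{\ell+1}}\Bigr)=O(\delta).$$

The true profiles of $H$ and $L$ are independent. So are their simulations, which use separate data. Together with Lemma 2, this proves Theorem 1.

Corollary 1 follows by taking $\delta=1/5$ and noting that $R\le1+2n/\sqrt B$. ∎

## C Proof of Theorem 2 and Corollary 2

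Let $\mathbf u$ be uniform on $[k']$, where $k'\le k$, and let $\mathbf u_H$ be uniform on $H\subseteq[k']$. For a channel $W$, let $W\mathbf q$ be the law of the message when the sample has law $\mathbf q$. Each problem below is understood to include all relabelings in $[k]$.

**Lemma 5.** *Let $W$ have $B$ outputs, and let $H$ be a uniformly random $m$-subset of $[k']$. If $\mathbf q=(1-\gamma)\mathbf u+\gamma\mathbf u_H$ is a distribution, where $\gamma$ may be negative, then*
$$\mathrm E_H\,\chi^2(W\mathbf q\,\|\,W\mathbf u)\le\gamma^2B/m.$$

*Proof.* For each message $y$, the number $W\mathbf u_H(y)$ is the average of $m$ of the values $W(y\mid i)\in[0,1]$, drawn without replacement. Its mean is $W\mathbf u(y)$ and its variance is at most $W\mathbf u(y)/m$. So each message contributes at most $\gamma^2/m$. ∎

**Lemma 6.** *Let $0<\gamma\le1/2$. A sequential mechanism that distinguishes $\mathbf u$ from every $\mathbf q_i=(1-\gamma)\mathbf u+\gamma\mathbf u_{\{i\}}$ needs $\Omega(1/(\gamma^2B))$ users.*

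*Proof.* Since $W\mathbf q_i\ge W\mathbf u/2$,
$$\mathrm{KL}(W\mathbf u\,\|\,W\mathbf q_i)\le\chi^2(W\mathbf u\,\|\,W\mathbf q_i)\le2\chi^2(W\mathbf q_i\,\|\,W\mathbf u).$$
Apply the chain rule to the transcript of $N$ users, including the shared randomness. The histories are distributed as under $\mathbf u$, so their law does not depend on $i$. By Lemma 5, the divergence between the transcripts under $\mathbf u$ and $\mathbf q_i$ is at most $2N\gamma^2B$ on average over $i$. By Pinsker's inequality it must be $\Omega(1)$ for every $i$. ∎

To prove Theorem 2, it suffices to give one problem for each term.

**First term.** For a large constant $A$, distinguishing a fair coin from one with bias $A/\sqrt n$ is $n$-solvable. It needs $\Omega(n)$ samples even without constraints.

**Second term.** Take the problem of Lemma 6 with $k'=\min\{k,n\}$ and $\gamma=A\log n/\sqrt{nk'}$. Under $\mathbf u$, Bernstein's inequality shows that all counts are at most $n/k'+O(\sqrt{n/k'}\log n)$ with probability $9/10$. Under $\mathbf q_i$, the count of $i$ has mean at least $n/k'+(A/2)\sqrt{n/k'}\log n$ and variance at most its mean. For large $A$, thresholding the largest count shows that the problem is $n$-solvable. Lemma 6 gives $\Omega(nk'/(B\log^2n))$.

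**Third term.** For distributions on $k'$ symbols, consider testing $C(\mathbf p)=1/k'$ against $C(\mathbf p)\ge(1+4\gamma^2)/k'$. Without constraints, $O(\sqrt{k'}/\gamma^2)$ samples suffice (Diakonikolas et al., 2019b).

Any such test distinguishes $\mathbf u$ from all distributions at total variation distance at least $\gamma$. For $B\le k'$ and $\gamma$ below an absolute constant, a sequential mechanism with shared randomness needs $\Omega(k'/(\sqrt B\gamma^2))$ users to do this (Acharya et al., 2022). The constant success probability is immaterial, by repetition.

Take $k'=\min\{k,\lfloor cn^2\rfloor\}$ and $\gamma^2=A\sqrt{k'}/n$, with $A$ large and then $c$ small. The problem is $n$-solvable and needs $\Omega(n\sqrt{k'/B})$ users. If $B>k'$, the first term already gives this bound. ∎

*Proof of Corollary 2.* The problem is $O(k^{1-1/m})$-solvable (Acharya et al., 2017b), so Corollary 1 gives the upper bound. For the lower bound, let $k\ge16$ and apply Lemma 6 with $k'=k$ and $\gamma=2k^{1/m-1}$. The power sum is $k^{1-m}$ under $\mathbf u$ and at least $\gamma^m\ge4k^{1-m}$ under $\mathbf q_i$, so an estimator distinguishes the two cases. ∎

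## D Proof of Theorem 3

For the upper bound, hash both distributions with the same function into $O(\min\{k,n^2\})$ symbols, as in Appendix A. Then measure all singletons for each distribution, and apply (1).

For the lower bound, the term $n$ is as in Appendix C. Let $k'=\min\{k,\lfloor n^2/5\rfloor\}$ and $m=\lfloor k'/n\rfloor$, so that $1\le m\le n/5$. For an $m$-subset $H$ of $[k']$, let
$$\mathbf p=\mathbf u_H,\qquad\mathbf q=(1-\gamma)\mathbf u+\gamma\mathbf u_H.$$
The problem is to decide whether $\gamma=-m/(k'-m)$ or $\gamma=5/n$.

In the first case $\mathbf p$ and $\mathbf q$ have disjoint supports. In the second, one of the $n$ samples from $\mathbf q$ lies in $H$ with probability at least $1-e^{-5}$. The first such sample equals one of the $n$ samples from $\mathbf p$ with probability at least $1-e^{-5}$. So the problem is $n$-solvable.

Now let $H$ be uniformly random, and reveal it to the server after the messages are sent. Compare each case with a reference experiment in which $\mathbf q$ is replaced by $\mathbf u$. Given $H$ and the shared randomness, the messages are independent, and those from $\mathbf p$ have the same law in all three experiments.

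The mechanism is non-interactive, so its channels do not depend on $H$. Both cases have $|\gamma|\le5/n$. By Lemma 5, with $N$ users each case has KL divergence at most $25NB/(n^2m)$ from the reference. Pinsker's inequality and the triangle inequality give $N=\Omega(n^2m/B)=\Omega(nk'/B)$. ∎

## E Proof of Theorem 4

Fix $h$, and let $P_j(\sigma)$ be the probability that $h(X)$ begins with $\sigma$ when $X\sim\mathbf p^{(j)}$. One question in step 3 succeeds with bit $c$ with probability $P_j(\sigma c)/2$. So, given the past, the step uses $2/P_j(\sigma)$ users in expectation and appends $c$ with probability $P_j(\sigma c)/P_j(\sigma)$.

This is the conditional law of the next bit of $h(X_j)$. We can therefore couple the mechanism with independent samples $X_j\sim\mathbf p^{(j)}$, independent of $h$, so that the string of sample $j$ is always a prefix of $h(X_j)$.

Equal samples are always declared to collide. Unequal samples $j<i$ are declared to collide with probability $2^{-L_i}$. The probability of any mistake is at most $\sum_i(i-1)\delta/(2i^3)\le\delta$.

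During the first $n$ steps, bit $r+1$ of sample $j$ is generated only if $r<L_n$ and some other sample $j'\le n$ has the same first $r$ hash bits. The expected cost of that bit is therefore at most
$$\sum_{\substack{\sigma\in\{0,1\}^r\\P_j(\sigma)>0}}P_j(\sigma)\Bigl(\sum_{j'\ne j}P_{j'}(\sigma)\Bigr)\frac2{P_j(\sigma)}\le2(n-1).$$
Summing over $j\le n$ and $0\le r<L_n$ completes the proof. ∎

## F Proof of Theorem 5

**Lemma 7.** *Let $\Delta\ge1$ be an integer and $Z\sim\mathrm{Poi}(4a)$. Given $Z$, draw $V\sim\mathrm{Bin}(Z,1/2)$ conditioned on being a multiple of $\Delta$. Then $\mathrm{Bin}(V,1/2)$ is within total variation distance $(\Delta-1)e^{-8a/\Delta^2}$ of $\mathrm{Poi}(a)$.*

*Proof.* The case $\Delta=1$ is Poisson thinning, so let $\Delta\ge2$. For any integer-valued $Y$, averaging over the $\Delta$-th roots of unity gives
$$\bigl|\Delta\Pr[Y\in\Delta\mathbb Z]-1\bigr|\le\sum_{r=1}^{\Delta-1}\bigl|\mathrm E\,e^{2\pi\mathrm i rY/\Delta}\bigr|.\tag{8}$$
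Define the measure $\nu(v)=\Delta\cdot\mathbf 1\{v\in\Delta\mathbb Z\}\Pr[\mathrm{Poi}(2a)=v]$. It is obtained from the law of $V$ by replacing the normalizing probability $\Pr[\mathrm{Bin}(Z,1/2)\in\Delta\mathbb Z\mid Z]$ with $1/\Delta$. By (8), the $\ell_1$ distance between the two is at most
$$\sum_{r=1}^{\Delta-1}\mathrm E\,|\cos(\pi r/\Delta)|^Z=\sum_{r=1}^{\Delta-1}e^{-4a(1-|\cos(\pi r/\Delta)|)}\le(\Delta-1)e^{-16a/\Delta^2}.$$
Thinning splits $\mathrm{Poi}(2a)$ into two independent $\mathrm{Poi}(a)$ variables. So thinning $\nu$ gives the integer $j$ mass
$$\Pr[\mathrm{Poi}(a)=j]\cdot\Delta\Pr[j+\mathrm{Poi}(a)\in\Delta\mathbb Z].$$
By (8), the second factor differs from $1$ by at most
$$\sum_{r=1}^{\Delta-1}e^{-a(1-\cos(2\pi r/\Delta))}\le(\Delta-1)e^{-8a/\Delta^2}.$$
The total variation distance is at most half the sum of the two errors. ∎

**The sweep.** A symbol kept at the end of a pass was never discarded during it, so its count is exact. Within a pass, the counts above the pointer are independent $\mathrm{Poi}(5a_i)$ variables. The algorithm uses them up to the $r$-th nonzero one, which is a stopping time in the order of the symbols. The next pass supplies fresh counts for the remaining symbols. So the processed counts are distributed as the nonzero entries of independent variables $Z_i\sim\mathrm{Poi}(5a_i)$.

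By (3), w.h.p. $\sum_iZ_i$ and the length of every pass are at most $10n+\ell$. There are then at most $1+(10n+\ell)/r$ passes, which use $\tilde O(n+n^2/S)$ samples in all.

**Accuracy.** The variables $Z_i'\sim\mathrm{Poi}(a_i)$ and $Z_i-Z_i'\sim\mathrm{Poi}(4a_i)$ are independent. Condition on all the $Z_i'$, which fixes every $\Delta_i$. W.h.p. $Z_i'\le2a_i+\ell$ for all $i$. If $\Delta_i\ge2$, then $Z_i'\ge\ell\Delta_i^2\ge4\ell$, and so $a_i\ge3\ell\Delta_i^2/8$. By Lemma 7, the output count of each symbol is within $(\Delta_i-1)e^{-3\ell}$ of $\mathrm{Poi}(a_i)$. These counts are independent, and the sum of the errors is negligible.

**Memory.** By (3), w.h.p. $a_i\le2Z_i'+2\ell$ and $V_i\le Z_i-Z_i'\le8a_i+\ell$ for all $i$. Since $Z_i'<4\ell\Delta_i^2$, we get $V_i\le81\ell\Delta_i^2$. As $V_i$ is a multiple of $\Delta_i$, each power of two $\Delta$ accounts for at most $81\ell\Delta$ nonzero values.

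The symbols with $\Delta_i\le n^{1/3}$ therefore create $O(\ell n^{1/3})$ table entries. Every other symbol has $Z_i'>\ell n^{2/3}$, so there are $O(n^{1/3})$ of them. Each entry takes $O(\ell)$ bits, and the table takes $O(\ell^2n^{1/3})$ bits.

The sweep takes $O(r\ell)\le S/2$ bits for small $c_1$, and the hash takes $O(\log k)$ bits. Aborting if the memory or sample bound is exceeded adds a negligible error. ∎

## G Proof of Theorem 6

**(a)** Use the collision probability test of Appendix C with $k'=\Theta(n^2)$ and constant $\gamma$. It is $n$-solvable, and it tests uniformity. A one-pass uniformity tester on $k'$ symbols with distance $\gamma$, $S$ bits and $N$ samples must have $NS=\Omega(k'/\gamma^2)$ (Diakonikolas et al., 2019a). This gives the term $n^2/S$. The term $n$ is as in Appendix C.

**(b)** Let $A$ be a large constant and $r=\lfloor(n/(27A\log n))^{1/3}\rfloor$. For $z\in\{0,1\}^r$, give symbol $j\in[r]$ probability $A(2j+z_j)^2\log n/n$. These probabilities sum to at most $1/3$. Put the remaining mass on one further symbol.

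By Chernoff bounds, with probability at least $9/10$ the extra symbol has the largest count, and the square root of the count of each $j\in[r]$ is within $\frac13\sqrt{A\log n}$ of $(2j+z_j)\sqrt{A\log n}$. The profile then determines $z$. So for every $f:\{0,1\}^r\to\{0,1\}$, computing $f(z)$ is an $n$-solvable symmetric problem.

On these $r+1$ symbols, a streaming algorithm with $N$ samples and $2^S$ states is described by at most $D=(N+2)(r+1)4^S$ initial, transition and output probabilities. Suppose two algorithms agree in each of these to within $\theta=1/(10(N+2)2^S)$. Coupling them step by step shows that their acceptance probabilities differ by at most $1/10$ on every input. They therefore cannot compute different functions $f$.

Hence at most $(1+1/\theta)^D$ functions are computable with these resources. For $S=\lfloor r/4\rfloor$ and $N=\lfloor2^{r/4}\rfloor$, the binary logarithm of this number is $O(r^22^{3r/4})$, which is less than $2^r$ for large $n$. There are $2^{2^r}$ functions $f$, so one of them is not computable with these resources, or with smaller ones. ∎
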